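# The Rescaled Nullspace Property for Sparse Regression with Latent Factors and Outlying Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time method for $k$-sparse linear regression on $n$ Gaussian covariates whose correlations are caused by $h$ latent factors. The loadings and the individual noise levels are unknown and arbitrary. For $h\le k$, the method attains prediction error $O(\sigma^2k\log n/m)$ as soon as $m\gtrsim(k+h^2)\log n$. The best earlier sample size and error were both quadratic in $k$, even for constant $h$. For covariance matrices with a few outlying eigenvalues, the same method lowers the sample size from $k^4\log n$ to $k^2\log n$. Up to logarithmic factors, both sample sizes match the known statistical and low-degree barriers.

**Keywords:** sparse linear regression, latent factors, nullspace property, computational-statistical gaps, convex optimization

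## 1. Introduction

Several recent papers study efficient sparse regression with strongly correlated Gaussian covariates [12, 13, 14]. Exhaustive search needs only $O(k\log n)$ samples for any covariance matrix. The Lasso can need polynomially many in $n$, even when the correlations have a simple cause.

In this paper we treat two such causes: $h$ unobserved factors, and $d$ outlying eigenvalues at either end of a spectrum whose remaining part has condition number $\kappa$. Both are covered by one condition, which we call the rescaled nullspace property (RNSP). It says that the design behaves well, up to a low-rank part, after an unknown change of units for each covariate.

The correct units are in general not identifiable. We show that a dual certificate computed from the data nevertheless determines them up to a constant factor, with fewer than $2h$ exceptions. The same certificate controls the error on the exceptional coordinates, although we never learn which they are. The quadratic cost of using such a certificate is therefore paid in $h$ instead of $k$.

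Classical guarantees for the Lasso assume a restricted eigenvalue condition in the given units [3]. Factor-adjusted methods first estimate the factors, which requires strong factors and comparable noise levels [6]. We make neither assumption.

Our closest predecessor is Kelner, Koehler, Meka and Rohatgi [14], who study exactly these two models. The table compares their guarantees with ours, omitting absolute constants.

| Design | Samples and $m\cdot\text{error}/\sigma^2$ in [14] | Samples here | $m\cdot\text{error}/\sigma^2$ here |
|---|---|---|---|
| $h$ factors | $(k^2+h)\log n$ | $(k+\min\{k,h\}^2)\log n+h$ | $k\log n+h$ |
| $d$ outliers | $(\kappa k^4+k^2d)\log n$ | $\kappa k^2\log n+kd$ | $\sqrt\kappa\,k\log n+kd$ |

The authors of [14] point out that their bound is quadratic in $k$ even for constant $h$, and ask whether this gap is inherent. They, and independently Buhai, Ding and Tiegel [4], give evidence for a $k^2$ barrier. However, the hard instances have about $k$ factors and a single outlying eigenvalue. This leaves open the whole range $h\ll k$, as well as the gap between $k^2$ and $k^4$ for outliers. We show that there is no gap for $h\le\sqrt k$, and that the known barrier is attained in both models.

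Our method builds on several existing ideas. The loop that halves the weights is a dual form of the scaling procedure in [14]. Verifiable certificates for the nullspace property, and their use as constraints on the residual, are due to Juditsky and Nemirovski [10, 11]. On their own, these certificates reach only sparsity $O(\sqrt m)$. Our final program has the self-tuning form of [2, 8]. The main new steps are the bound on the number of wrongly scaled coordinates (Lemma 9), the analysis that uses the certificate only on those coordinates (Lemma 10), and a sharper structural result for outliers (Lemma 11).

## 2. Problem Formulation

Throughout, $C$ denotes a sufficiently large absolute constant and $\|\cdot\|$ is the Euclidean norm. For a vector $v\in\mathbb R^n$ and positive weights $t\in\mathbb R^n$, we write
$$\|v\|_\Sigma^2=v^\top\Sigma v,\qquad \|v\|_t=\sum_j t_j|v_j|.$$
The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. The integers $k,h,d$ are at least one.

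### 2.1 Correlated Gaussian Designs

We observe $m$ independent samples from a linear model with covariates $N(0,\Sigma)$ and independent noise $N(0,\sigma^2)$. After dividing the data by $\sqrt m$, we have
$$y=Xw+\xi ,$$
where $X\in\mathbb R^{m\times n}$ has independent $N(0,\Sigma/m)$ rows and $\xi\sim N(0,\sigma^2I/m)$. The columns of $X$ are $x_1,\dots,x_n$. The vector $w$ has at most $k$ non-zero entries, and $\Sigma$ and $\sigma\ge0$ are unknown. The prediction error of an estimate $\hat w$ is $\|\hat w-w\|_\Sigma^2$.

We say that $\Sigma$ has **$h$ latent factors** if $\Sigma=D+L$, where $D\succ0$ is diagonal and $L\succeq0$ has rank at most $h$.

We say that $\Sigma$ has **$d$ outliers with bulk condition number $\kappa$** if $2d<n$ and its eigenvalues $0<\rho_1\le\dots\le\rho_n$ satisfy $\rho_{n-d}\le\kappa\rho_{d+1}$.

### 2.2 Sparse Recovery

We use a weighted $\ell_1$ penalty. Each weight also acts as a capacity, which limits how strongly a column may correlate with the dual vectors of the other columns.

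**Definition 1.** A *$\mu$-certificate* for $X$ consists of weights $t_1,\dots,t_n>0$ and vectors $z_1,\dots,z_n\in\mathbb R^m$ such that
$$\|z_i\|\le1,\qquad \langle z_i,x_i\rangle\ge t_i,\qquad |\langle z_i,x_j\rangle|\le\mu t_j\quad(j\ne i).$$

Expanding $\langle z_i,Xv\rangle$ shows that every certificate satisfies
$$t_i|v_i|\le|\langle z_i,Xv\rangle|+\mu\|v\|_t\qquad\text{for all } v \text{ and } i. \tag{1}$$

The estimator has parameters $\alpha\ge1$ and $\mu>0$, a failure probability $\delta\in(0,1)$, and a numerical tolerance $\zeta>0$. Put
$$\ell=\log(10n/\delta),\qquad \nu=\sqrt{8\ell/m},\qquad \lambda=64\sqrt\alpha\,\nu .$$

**Step 1 (certificate).** Start from $t_j=\|x_j\|$. For every $i$, compute a feasible point $z_i$ of the convex program
$$\Psi_i(t)=\max\big\{\langle z,x_i\rangle:\ \|z\|\le1,\ |\langle z,x_j\rangle|\le\mu t_j\text{ for } j\neq i\big\} \tag{2}$$
with value at least $\Psi_i(t)/2$. If $\langle z_i,x_i\rangle<t_i$ for some $i$, halve one such $t_i$ and repeat. Otherwise $(t,z)$ is a $\mu$-certificate, and we stop. This step does not use $y$.

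**Step 2 (regression).** Return a feasible point $(\hat w,\hat s)$ of
$$\min_{v,s}\ s+\lambda\|v\|_t\quad\text{s.t.}\quad\|y-Xv\|\le s,\qquad\max_i|\langle z_i,y-Xv\rangle|\le\nu s \tag{3}$$
whose objective is within $\zeta/\sqrt m$ of the minimum.

## 3. Recovery Conditions

We first give a general condition on $\Sigma$ under which (3) is accurate, and then specialize it to the two models. The scales $\tau$ below appear only in the analysis. The estimator has no access to them.

### 3.1 Rescaled Nullspace Property

**Definition 2.** A matrix $\Sigma\succeq0$ satisfies RNSP$(\alpha,h,\varepsilon)$ with scales $\tau_1,\dots,\tau_n>0$ if
$$\Sigma\preceq\alpha\operatorname{diag}(\tau)^2+L\quad\text{for some } L\succeq0\text{ of rank at most } h, \tag{4}$$
and
$$\|v_S\|_\tau\le\sqrt{|S|}\,\|v\|_\Sigma+\varepsilon|S|\,\|v\|_\tau\quad\text{for all } v \text{ and } S. \tag{5}$$

**Theorem 3.** *Let $\Sigma$ satisfy RNSP$(\alpha,h,\varepsilon)$, let $m\ge C(h+\ell)$, and let $\mu\ge\lambda+8\varepsilon$. The following hold with probability at least $1-\delta$.*

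*(a) If $k\mu\le1/3$, then*
$$\|\hat w-w\|_\Sigma^2\le C\sigma^2\frac{\sqrt\alpha\,k\ell+h}{m}+C\zeta^2 .$$

*(b) If $h\mu\le1/12$, $\ \varepsilon\le1/(768\sqrt\alpha\,k)$ and $m\ge C\alpha^2k\ell$, then*
$$\|\hat w-w\|_\Sigma^2\le C\sigma^2\frac{\alpha^2k\ell+h}{m}+C\zeta^2 .$$

*In both cases the running time is a fixed polynomial in $m$, $n$, $\log\chi$ and $\log(2+\|y\|/\zeta)$, where $\chi=2+\max_j\Sigma_{jj}/\tau_j^2$.*

The running time in [14] has the same kind of dependence on $\log\chi$. An exact minimizer of (3) satisfies the error bounds with $\zeta=0$.

Theorem 3 covers the general class studied in [14]. There, $\Sigma$ is called $(\alpha,h)$-rescalable at sparsity $k$ if (4) holds and $\|u\|\le\|v\|_\Sigma$ whenever $u=\operatorname{diag}(\tau)v$ satisfies $\|u\|_1\le32k\|u\|_\infty$. This implies (5) with $\varepsilon=1/(32k)$. Inside that cone we use $\|u_S\|_1\le\sqrt{|S|}\,\|u\|$, and outside it we use $\|u_S\|_1\le|S|\,\|u\|_\infty$.

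Part (a), with $\mu=1/(3k)$, thus applies under the hypotheses of [14] and improves the factor $(\alpha k^2+h)\ell$ in their error to $\sqrt\alpha k\ell+h$. If $h\le k$ and rescalability holds at sparsity $\lceil24\sqrt\alpha k\rceil$, then part (b), with $\mu=1/(12h)$, needs only $O((\alpha^2k+\alpha h^2)\ell)$ samples.

### 3.2 Recovery under Latent Factors

Our main result removes the quadratic dependence on the sparsity.

**Theorem 4.** *Let $\Sigma$ have $h$ latent factors, and run the estimator with $\alpha=1$ and $\mu=\lambda$. If*
$$m\ge C\big((k+\min\{k,h\}^2)\,\ell+h\big),$$
*then, with probability at least $1-\delta$,*
$$\|\hat w-w\|_\Sigma^2\le C\sigma^2\frac{k\ell+h}{m}+C\zeta^2 .$$
*The running time is as in Theorem 3, with $\chi=2+\max_j\Sigma_{jj}/D_{jj}$.*

Here the estimator needs no knowledge of $k$, $h$ or $\sigma$. Error of order $\sigma^2k\log(n/k)/m$ is unavoidable already for $\Sigma=I$ [15]. The error is therefore minimax optimal for $h\le k\log n$ and $k\le n^{0.99}$.

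### 3.3 Recovery under Outlying Eigenvalues

**Theorem 5.** *Let $\Sigma$ have $d$ outliers with bulk condition number $\kappa$, and run the estimator with $\alpha=\kappa$ and $\mu=1/(3k)$. If*
$$m\ge C(\kappa k^2\ell+kd),$$
*then, with probability at least $1-\delta$,*
$$\|\hat w-w\|_\Sigma^2\le C\sigma^2\frac{\sqrt\kappa\,k\ell+kd}{m}+C\zeta^2 .$$
*The running time is as in Theorem 3, with $\chi\le2+32k\rho_n/\rho_1$.*

The RNSP is invariant under positive rescaling of the covariates. It is therefore enough that the spectral assumption holds in some unknown choice of units.

**A partial converse.** The quadratic terms in Theorems 4 and 5 correspond to the barrier found in [4, 14]. We restate their argument so as to track $h$ and $d$.

Let $r\ge2$ and $n\ge r^2$. The *negative spike problem* asks us to distinguish $M$ samples of $N(0,I_{n+1})$ from $M$ samples of
$$N\Big(0,\ I_{n+1}-\tfrac r{r+1}\theta\theta^\top\Big).$$
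Here $\theta$ is drawn once, uniformly among the vectors with $r$ non-zero entries, each equal to $\pm r^{-1/2}$.

**Proposition 6.**

*(a) Suppose that a polynomial-time method attains error $\sigma^2/2$ from $m$ samples, with probability $1-o(1)$ as $n\to\infty$, for all $k$-sparse $w$ and all designs with $h$ latent factors. Then the negative spike problem with $r\le\min\{k,h\}$ can be solved in polynomial time, with vanishing error probability, from $M=m+O(\log n)$ samples. For designs with one outlier and $\kappa=1$, the same holds for $r\le k$.*

*(b) If $MK^2=o(r^2)$, the projection of the likelihood ratio of the negative spike problem onto polynomials of degree at most $K$ has norm $1+o(1)$ under the null distribution.*

Part (b) is the usual evidence for the conjecture that efficient tests need $r^{2-o(1)}$ samples when $r$ is a power of $n$. Under this conjecture and in this parameter range, the exponents in the sample size of Theorem 4 are optimal for $h\le k^2$, and those of Theorem 5 are optimal for $d\le k$. The upper bounds themselves are unconditional.

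## 4. Examples

Two small calculations show why the estimator has its present form.

### 4.1 Unidentifiable Scales

Choose any $h$ coordinates. Let $D$ be diagonal, with arbitrarily small positive entries on these coordinates and ones elsewhere. Then $I=D+(I-D)$ is a model with $h$ latent factors. No method can therefore estimate all the scales $\sqrt{D_{jj}}$ up to constants, and at least $h$ exceptions must be allowed. For latent factor models with $\lambda\le\mu\le1/(4h)$, Lemmas 7–9 show that Step 1 makes fewer than $2h$.

### 4.2 A Single Near-Dependency

Let $\Sigma=(I+\mathbf 1\mathbf 1^\top)^{-1}$ in dimension $k$, and suppose for illustration that $X^\top X=\Sigma$. The vectors $z_i=X\Sigma^{-1}e_i/\sqrt2$ form a certificate with equal weights $t_i=1/\sqrt2$.

If all entries of $w$ are large and positive, the minimizer of $\frac12\|X(w-v)\|^2+\gamma\|v\|_1$ is $w-\gamma\Sigma^{-1}\mathbf 1$. Its error is $\gamma^2k(k+1)$. At the usual penalty level $\gamma\asymp\sigma\nu$, the bias of the Lasso is thus quadratic in $k$.

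In contrast, any two points that satisfy the second constraint of (3) with $s=O(\sigma)$ differ by $O(\sigma\nu)$ in each coordinate. Since $\Sigma\preceq I$, their squared distance in $\|\cdot\|_\Sigma$ is $O(\sigma^2\nu^2k)$.

## 5. Conclusions

For sparse regression with $h\le k$ latent factors, unknown noise levels cost at most an additive $O(h^2\log n)$ samples and a constant factor in the error. With a constant number of outlying eigenvalues and a well-conditioned bulk, $O(k^2\log n)$ samples suffice for error $O(\sigma^2k\log n/m)$.

We have not shown that the dependence on $\alpha$ and $\kappa$ is optimal, nor the term $kd$ for $d\gg k$. The additive term $h$ for $h\gg k^2$ also remains. Every positive definite matrix has $n$ latent factors, so removing that term would solve sparse regression for arbitrary Gaussian designs.

## 6. Proofs

We first collect the probabilistic estimates. Three deterministic lemmas then bound the weights from below, bound them from above, and control the solution of (3). Put
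$$\eta=(\sqrt h+\sqrt{2\ell})/\sqrt m .$$

The first lemma uses covariance splitting, as in [14], and Gordon's theorem [9], [7, Theorem 9.21]. That theorem states the following. If $G$ is an $m\times n$ standard Gaussian matrix and $W$ is a subset of the unit sphere, then with probability at least $1-e^{-s^2/2}$,
$$\inf_{u\in W}\|Gu\|\ge\sqrt{m-1}-\mathbb E\sup_{u\in W}\langle g,u\rangle-s,\qquad g\sim N(0,I_n).$$

**Lemma 7.** *Assume (4) and $m\ge128(h+\ell)$. Let $z_1,\dots,z_n$ have norm at most one and depend only on $X$. With probability at least $1-\delta$, there is a subspace $U\subseteq\mathbb R^m$ of dimension at most $h$ such that, for all $v$ and $j$,*
$$\|v\|_\Sigma\le2\|Xv\|+\tfrac{\lambda}{16}\|v\|_\tau, \tag{6}$$
$$|\langle\xi,Xv\rangle|\le\|\xi\|\big(\tfrac\lambda{128}\|v\|_\tau+\eta\|v\|_\Sigma\big), \tag{7}$$
$$|\langle z_j,\xi\rangle|\le\nu\|\xi\|,\qquad\|\xi\|\le2\sigma, \tag{8}$$
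$$\operatorname{dist}(x_j,U)\le2\sqrt\alpha\,\tau_j,\qquad\|x_j\|\le2\sqrt{\Sigma_{jj}}. \tag{9}$$

*Proof.* Let $T=\operatorname{diag}(\tau)$. By (4), at most $h$ eigenvalues of $T^{-1}\Sigma T^{-1}$ exceed $\alpha$. Let $\Pi$ be the projection onto their eigenvectors. Split $g\sim N(0,\Sigma)$ as $g_0+g_1$, where $g_1=T\Pi T^{-1}g$. The covariance of $g_0$ is at most $\alpha T^2$. The covariance of $g_1$ is at most $\Sigma$ and has rank at most $h$. Hence
$$|\langle g,v\rangle|\le\|T^{-1}g_0\|_\infty\|v\|_\tau+\|g'\|\,\|v\|_\Sigma\quad\text{for all } v, \tag{10}$$
where $g'$ is a standard Gaussian vector of dimension at most $h$. Note that $\lambda=128\sqrt{2\alpha\ell/m}$.

For (6), it suffices by homogeneity to consider vectors with $\|v\|_\Sigma=1$ and $\|v\|_\tau\le16/\lambda$, since the other cases are trivial. By (10), the corresponding set of unit vectors $\Sigma^{1/2}v$ has Gaussian width at most
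$$\frac{16}{\lambda}\sqrt{2\alpha\ell}+\sqrt h\le\frac{\sqrt m}4 .$$
Gordon's theorem with $s=\sqrt{2\ell}\le\sqrt m/8$ gives $\|Xv\|\ge1/2$ on this set, except with probability $e^{-\ell}$.

For (7), condition on $\xi$. Then $X^\top\xi$ is distributed as $\|\xi\|g/\sqrt m$. Except with probability $(2n+1)e^{-\ell}$, we have $\|T^{-1}g_0\|_\infty\le\sqrt{2\alpha\ell}$ and $\|g'\|\le\sqrt h+\sqrt{2\ell}$. Now apply (10).

For (8), condition on $X$. Except with probability $(2n+2)e^{-\ell}$, we have $|\langle z_j,\xi\rangle|\le\sigma\sqrt{2\ell/m}$ for all $j$, and $\sigma/2\le\|\xi\|\le2\sigma$.

For (9), let $U$ be the column space of $X_1=XT^{-1}\Pi T$. Column $j$ of $X-X_1$ has independent centered Gaussian entries of variance at most $\alpha\tau_j^2/m$. Concentration of the Gaussian norm, applied to these columns and to those of $X$, gives (9) except with probability $2ne^{-\ell}$.

The total failure probability is at most $(6n+4)e^{-\ell}\le\delta$. ∎

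We apply this lemma to the output of Step 1, setting $z_j=0$ if that step does not terminate. The next lemma shows that it does terminate on the event (6).

**Lemma 8.** *Assume (5), (6) and $\lambda+8\varepsilon\le\mu\le1$. Then $t_j\ge\tau_j/16$ for all $j$ throughout Step 1. In particular, the step ends after at most $\sum_j\log_2(16\|x_j\|/\tau_j)$ halvings.*

*Proof.* Let $v_i=1$. By (5) with $S=\{i\}$, followed by (6),
$$\tau_i\le2\|Xv\|+\tfrac\mu8\|v\|_\tau .$$
Moving the $i$-th term of $\|v\|_\tau$ to the left gives
$$\frac{\tau_i}4\le\|Xv\|+\mu\sum_{j\ne i}\frac{\tau_j}{16}|v_j|. \tag{11}$$
The choice $v=e_i$ shows that the initial weights satisfy $t_i\ge\tau_i/4$.

Writing $\|Xv\|=\max_{\|z\|\le1}\langle z,Xv\rangle$ and applying the minimax theorem yields
$$\Psi_i(t)=\inf_{v:\,v_i=1}\Big(\|Xv\|+\mu\sum_{j\ne i}t_j|v_j|\Big).$$
As long as $t\ge\tau/16$, inequality (11) therefore gives $\Psi_i(t)\ge\tau_i/4$, and so $\langle z_i,x_i\rangle\ge\tau_i/8$. A weight $t_i$ is halved only if it exceeds $\langle z_i,x_i\rangle$. It thus stays above $\tau_i/16$. ∎

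We now show that few weights can be too large. This holds for every certificate and every subspace.

**Lemma 9.** *Let $(t,z)$ be a $\mu$-certificate with $h\mu\le1/4$, and let $U\subseteq\mathbb R^m$ be a subspace of dimension at most $h$. Then fewer than $2h$ indices $j$ satisfy $t_j>4\operatorname{dist}(x_j,U)$.*

*Proof.* Suppose that there are $2h$ such indices. Let $Z$ and $F$ be the $m\times2h$ matrices whose columns are $z_j$ and $x_j/t_j$ for these indices. The matrix $Z^\top F$ has diagonal entries at least one and off-diagonal entries at most $\mu$ in absolute value. Therefore
$$u^\top Z^\top Fu\ge\|u\|^2-\mu\|u\|_1^2\ge\tfrac12\|u\|^2\quad\text{for all }u\in\mathbb R^{2h}. \tag{12}$$

Let $P_U$ be the orthogonal projection onto $U$, and let $Q$ be the orthogonal projection onto the kernel of $P_UF$. Then $Q$ has rank at least $h$. Moreover $FQ=F'Q$, where $F'=(I-P_U)F$. Every column of $F'$ has norm less than $1/4$.

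Summing (12) over an orthonormal basis of the range of $Q$ gives
$$\frac h2\le\operatorname{tr}(Z^\top FQ)=\operatorname{tr}(Z^\top F'Q)\le\|Z\|_{\rm F}\|F'\|_{\rm F}<\sqrt{2h}\cdot\frac{\sqrt{2h}}4=\frac h2 .$$
This is a contradiction. ∎

The next lemma splits the support of $w$ into two parts. Where the weights are accurate, we use (5). On the remaining coordinates, we use the certificate.

**Lemma 10.** *Assume (5)–(8), and let $(t,z)$ be a $\mu$-certificate with $t\ge\tau/16$. Partition the support $S$ of $w$ into sets $S_1,S_2$ of sizes $k_1,k_2$, where $t_j\le8\sqrt\alpha\,\tau_j$ for all $j\in S_2$. Put*
$$p=2\lambda\nu k_1,\qquad\gamma=\eta+16\lambda\sqrt{\alpha k_2}.$$
*If*
$$\mu k_1+128\sqrt\alpha\,\varepsilon k_2\le\tfrac13,\qquad p\le\tfrac12,\qquad\gamma\le\tfrac1{26}, \tag{13}$$
*then $\|\hat w-w\|_\Sigma^2\le C\sigma^2(p+\gamma^2)+C\zeta^2$.*

*Proof.* Write
$$u=\hat w-w,\quad N=\|u\|_t,\quad E=\|u\|_\Sigma,\quad s_0=\|\xi\|,\quad\Delta=\hat s-s_0 .$$
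Since $\|u\|_\tau\le16N$, inequalities (6) and (7) give
$$E\le2\|Xu\|+\lambda N,\qquad|\langle\xi,Xu\rangle|\le s_0(\lambda N/8+\eta E). \tag{14}$$
By (8), the point $(w,s_0)$ is feasible for (3). Comparing objectives and using the triangle inequality,
$$\Delta\le\lambda\big(2\|u_S\|_t-N\big)+\zeta/\sqrt m . \tag{15}$$

Both $(w,s_0)$ and $(\hat w,\hat s)$ are feasible, so $|\langle z_i,Xu\rangle|\le\nu(2s_0+\Delta)$ for all $i$. Summing (1) over $S_1$ gives
$$\|u_{S_1}\|_t\le k_1\nu(2s_0+\Delta)+\mu k_1N .$$
On $S_2$, property (5) gives
$$\|u_{S_2}\|_t\le8\sqrt\alpha\,\|u_{S_2}\|_\tau\le8\sqrt{\alpha k_2}\,E+128\sqrt\alpha\,\varepsilon k_2N .$$
We insert both bounds into (15) and use (13). With $b=2ps_0+\zeta/\sqrt m$ and $R=b+\gamma E$, the result is
$$(1-p)\Delta+\lambda N/3+\eta E\le R. \tag{16}$$
In particular, $\Delta\le2R$.

Next, we have $\hat s\ge\|\xi-Xu\|$. If $s_0>0$, projecting onto $\xi/s_0$ and using (14) gives
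$$\Delta\ge-(\lambda N/8+\eta E).$$
If $s_0=0$, this is trivial. The same lower bound holds for $(1-p)\Delta$. Thus (16) gives $\frac5{24}\lambda N\le R$, and hence $\lambda N\le5R$.

Using also $\eta E\le R$, we obtain
$$\begin{aligned}\|Xu\|^2&=\|\xi-Xu\|^2-s_0^2+2\langle\xi,Xu\rangle\\&\le(s_0+2R)^2-s_0^2+2s_0(5R/8+R)\\&\le8s_0R+4R^2 .\end{aligned}$$
The first inequality in (14) now yields
$$E^2\le8\|Xu\|^2+2(\lambda N)^2\le64s_0R+82R^2\le64s_0b+64s_0\gamma E+164b^2+164\gamma^2E^2 .$$
We have $164\gamma^2\le1/4$ and $64s_0\gamma E\le E^2/4+4096s_0^2\gamma^2$. Therefore
$$E^2\le C\big(s_0b+b^2+s_0^2\gamma^2\big).$$
The claim follows from $s_0\le2\sigma$, $\ 2s_0\zeta/\sqrt m\le s_0^2/m+\zeta^2$ and $1/m\le\gamma^2$. ∎

It remains to verify the RNSP for designs with outliers. We use a ridge version of the reweighting of Cohen et al. [5], which makes all leverage scores small by shrinking a few rows.

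**Lemma 11.** *Let $\Sigma$ have $d$ outliers with bulk condition number $\kappa$. For every $\varepsilon\in(0,1]$, it satisfies RNSP$(\kappa,\ d+\lfloor d/\varepsilon\rfloor,\ \varepsilon)$ with scales $\tau_j^2\ge\varepsilon\rho_1$.*

*Proof.* By homogeneity we may assume $\rho_{d+1}=1$. The spectral decomposition gives $\Sigma^{-1}\preceq I+BB^\top$ for an $n\times d$ matrix $B$ whose rows $b_j$ satisfy $\|b_j\|^2\le1/\rho_1$. Consider
$$f(a)=\log\det\Big(I_d+\sum_je^{a_j}b_jb_j^\top\Big)-\varepsilon\sum_ja_j,\qquad a\in(-\infty,0]^n .$$
Since $f(a)\ge\varepsilon\|a\|_1$, a minimizer $a$ exists. Put
$$\tau_j=e^{a_j/2},\qquad T=\operatorname{diag}(\tau),\qquad P=TB(I_d+B^\top T^2B)^{-1}B^\top T .$$
Then $0\preceq P\preceq I$ and $\operatorname{tr}P\le d$.

We have $\partial f/\partial a_j=P_{jj}-\varepsilon$. Optimality therefore gives $P_{jj}\le\varepsilon$ for all $j$, with equality whenever $\tau_j<1$. Thus at most $d/\varepsilon$ indices have $\tau_j<1$. For these indices, $\varepsilon=P_{jj}\le\tau_j^2\|b_j\|^2$, which gives $\tau_j^2\ge\varepsilon\rho_1$. For the others this bound is trivial.

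There is a matrix $L_1\succeq0$ of rank at most $d$ such that
$$\Sigma\preceq\kappa I+L_1=\kappa T^2+\big(\kappa(I-T^2)+L_1\big).$$
This proves (4).

For (5), note that $T\Sigma^{-1}T\preceq I+TBB^\top T=(I-P)^{-1}$. With $u=Tv$, inversion gives
$$\|v\|_\Sigma^2\ge u^\top(I-P)u\ge\|(I-P)u\|^2 .$$
Since $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}\le\varepsilon$, we conclude that
$$\|u_S\|_1\le\|((I-P)u)_S\|_1+\|(Pu)_S\|_1\le\sqrt{|S|}\,\|v\|_\Sigma+\varepsilon|S|\,\|u\|_1 .$$
This is (5). ∎

We can now combine the lemmas.

*Proof of Theorem 3.* Work on the event of Lemma 7. In both cases $\mu\le1/3$, so Lemma 8 gives a certificate with $t\ge\tau/16$. Since $64\nu\le\lambda\le\mu$, the first condition in (13) implies $p\le1/2$. Also $\eta^2\le(2h+4\ell)/m$.

For (a), apply Lemma 10 with $S_1=S$ and $S_2=\emptyset$. The conditions (13) hold because $k\mu\le1/3$ and $m\ge C(h+\ell)$. Here $\gamma=\eta$ and $p\le C\sqrt\alpha k\ell/m$, which gives the stated bound.

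For (b), let $S_1=\{j\in S:t_j>8\sqrt\alpha\,\tau_j\}$. By (9) and Lemma 9, we have $k_1<2h$. Hence $\mu k_1\le1/6$, and by assumption $128\sqrt\alpha\,\varepsilon k_2\le1/6$. Moreover,
$$p\le C\sqrt\alpha\,k\ell/m,\qquad\gamma^2\le C(\alpha^2k\ell+h)/m .$$
If the constants in the assumptions on $m$ are large enough, then $\gamma\le1/26$, and Lemma 10 gives the stated bound.

For the running time, (9) and Lemma 8 give $\|x_j\|/t_j\le32\sqrt\chi$ at all times. There are thus $O(n\log\chi)$ halvings. The feasible set of (2) lies in the unit ball and contains the centered ball of radius $\mu/(32\sqrt\chi)$, where $\mu\ge m^{-1/2}$. The ellipsoid method therefore finds the required $z_i$ in time polynomial in $m$, $n$ and $\log\chi$.

In (3), we may assume $y\ne0$ and use the variables $t_jv_j/\|y\|$ and $s/\|y\|$. In these variables the point $(0,1/\nu)$ is feasible, so we may restrict the normalized objective to be at most $3/\nu$. The resulting convex set has polynomially bounded diameter. It contains a ball around $(0,2/\nu)$ of radius inverse polynomial in $m$, $n$ and $\chi$. The ellipsoid method again gives the stated running time. ∎

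*Proof of Theorem 4.* Since $D\preceq\Sigma=D+L$, the Cauchy–Schwarz inequality shows that $\Sigma$ satisfies RNSP$(1,h,0)$ with $\tau_j=\sqrt{D_{jj}}$. If $k\le h$, the assumption on $m$ gives $k\lambda\le1/3$, and Theorem 3(a) applies. If $h<k$, it gives $h\lambda\le1/12$ and $m\ge Ck\ell$, and Theorem 3(b) applies. ∎

*Proof of Theorem 5.* Lemma 11 with $\varepsilon=1/(32k)$ gives RNSP$(\kappa,33kd,\varepsilon)$. The assumption on $m$ gives $\lambda\le1/(12k)$, so $\lambda+8\varepsilon\le1/(3k)=\mu$. Theorem 3(a) applies. ∎

*Proof of Proposition 6.* (a) Under the alternative, the precision matrix is $I+r\theta\theta^\top$. Fix $i$ in the support of $\theta$. The regression of coordinate $i$ on the others has $r-1$ non-zero coefficients and noise variance $1/2$.

The covariance of the other coordinates has one eigenvalue $2/(r+1)$, and all its remaining eigenvalues equal one. It therefore has one outlier with $\kappa=1$. It also has $r-1$ latent factors: take $D_{jj}=2/(r+1)$ on the support of $\theta$ and $D_{jj}=1$ elsewhere.

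Run the assumed method on $m$ samples, once with each coordinate as the response. Evaluate each mean squared residual on $\lceil C\log n\rceil$ fresh samples, and declare the alternative if one of them is below $7/8$. Conditionally on the first $m$ samples and on $\theta$, the residuals are centered Gaussian. Under the null, all have variance at least one. Under the alternative, with probability $1-o(1)$, one has variance at most $3/4$. Chi-squared concentration and a union bound show that the test errs with probability $o(1)$.

(b) Let $\beta=r/(r+1)$, and let $\theta'$ be an independent copy of $\theta$. By the formula for spiked Wishart models in [1], the squared norm in question equals
$$\sum_{0\le j\le K/2}c_j\,\beta^{2j}\,\mathbb E\langle\theta,\theta'\rangle^{2j},\qquad\text{where}\quad\sum_jc_jx^j=(1-x)^{-M/2}.$$
Here $c_j=\prod_{i=0}^{j-1}\frac{M/2+i}{i+1}\le M^j$.

Let $J$ be the size of the intersection of the two supports. Then $|\langle\theta,\theta'\rangle|\le J/r$, and $\Pr(J\ge a)\le\binom ra(r/n)^a\le1/a!$. By Dobiński's formula, for $j\ge1$,
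$$\mathbb EJ^{2j}\le\sum_{a\ge1}a^{2j}/a!\le e(2j)^{2j}.$$
The squared norm therefore lies between $1$ and $1+e\sum_{j\ge1}(MK^2/r^2)^j=1+o(1)$. ∎
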